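# One Inequality Suffices: A Short Proof of the Supervised Pretraining Guarantee for In-Context Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Bai and Mei (2023) proved that supervised pretraining learns to imitate the conditional expectation of an expert algorithm, with an error governed by a covering number and a distribution ratio. This paper gives a short, self-contained proof of their theorem. The key step is to apply the inequality of arithmetic and geometric means (AM–GM) to the $3T$-th root of a likelihood ratio, where $T$ is the number of rounds. This one inequality handles the estimation error, the misspecification, and the dependence among the labels of a trajectory. The proof uses no auxiliary lemma. It also gives explicit constants, removes a $\log T$ term, and allows a coarser cover. In a separate argument, we lower the horizon factor in the reward bound from $T^2$ to $T^{3/2}$, which is optimal for a bound of this form.

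## 1 Introduction

In in-context reinforcement learning (ICRL), a sequence model reads its history in an unknown environment and chooses the next action. Algorithm Distillation (Laskin et al., 2022) and Decision-Pretrained Transformers (DPT; Lee et al., 2023) train such models by maximizing the likelihood of expert labels along offline trajectories. The main result of Lin et al. (2023, Section 3.1, Theorem 6) covers both methods. It bounds the Hellinger distance and the reward gap between the learned algorithm and the conditional expectation of the expert. All their regret bounds for pretrained transformers rest on it.

The usual maximum-likelihood theorem does not give this result directly. The expert may see the environment and the future, so its labels can be strongly dependent. In a bandit with fixed arms, for example, DPT repeats the same label $T$ times. The training objective therefore need not model the joint law of the labels, even approximately. Nor need its maximizer maximize the likelihood of any single round. The original proof works round by round, with one family of deviation bounds for estimation and another for misspecification. This raises a question:

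<p align="center"><i>Can the whole guarantee be obtained from one moment computation?</i></p>

We show that it can. Let $p$ be the target, $q$ a candidate, and $q^*$ a good approximation to $p$ in the model class. In each round,

$$
\frac{q}{q^*}=\sqrt{\frac qp}\cdot\sqrt{\frac qp}\cdot\frac p{q^*}.
$$

The mean of each square root is a Hellinger affinity. The mean of the last factor is the quantity controlled by the realizability assumption. AM–GM replaces the geometric mean of all $3T$ factors by their arithmetic mean, and dependence does not affect the expectation of a sum.

**Summary of contributions and paper outline**

- After recalling the framework (Section 2), we state the pretraining guarantee in a slightly stronger form (Theorem 3). Its complete proof, in Appendix B.1, uses AM–GM, Markov's inequality, Cauchy–Schwarz, and elementary facts about total variation.
- We sharpen the horizon factor in the reward bound (Proposition 4) and recover the guarantee for approximate DPT (Proposition 5). Neither result is needed for Theorem 3.

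### 1.1 Related work

**Supervised pretraining for ICRL.** The framework and the theorem are due to Lin et al. (2023), whose proof is the closest earlier work. We keep their order of argument: offline error, then distribution shift, then reward. Shi et al. (2024) give an analogous guarantee for Markov games, and Run and Ding (2026) review the result in a survey. We know of no earlier simplification that covers general experts.

**Maximum likelihood in Hellinger distance.** Applying Markov's inequality to a square-root likelihood ratio is classical (Barron and Cover, 1991; Wong and Shen, 1995; Zhang, 2006). Fractional powers of a likelihood ratio against an in-class comparator appear in Kleijn and van der Vaart (2006) and Grünwald and Mehta (2020). Jiang et al. (2026) use AM–GM to bound a fourth-root moment of a capped ratio of this kind. Our factorization through $p$ parallels the weak triangle inequality for Rényi divergences (see Mironov, 2017). Using convexity to bound exponential moments of dependent averages goes back to Hoeffding (1963, Section 5). Our contribution is to combine these devices in one inequality suited to the pretraining objective.

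**Statistical theories of imitation learning.** Bounding a reward gap by accumulated one-step errors is standard (Ross and Bagnell, 2010). Foster et al. (2024) analyze log-loss behavior cloning as density estimation on whole trajectories, allowing $\chi^2$ misspecification; see also Rohatgi et al. (2025). That reduction is short, but it requires the labels to be the executed actions. In the present framework it covers Algorithm Distillation and not DPT.

**Hellinger processes.** Kabanov et al. (1986) bound the total variation between two processes through their conditional Hellinger distances. Proposition 4 uses a bound of this type. We prove it by a weighting argument familiar from martingale inequalities (Garsia, 1973; compare Lenglart, 1977).

## 2 Framework for In-Context Reinforcement Learning

An environment $\mathsf M$, drawn from a prior $\Lambda$, specifies transition and reward kernels for $T$ rounds. Write $D_t=(s_j,a_j,r_j)_{j\le t}$ for the history and $x_t=(D_{t-1},s_t)$ for the context at round $t$. An algorithm $\pi$ draws $a_t\sim\pi(\cdot\mid x_t)$. We identify action distributions with their densities under a fixed measure, which is counting measure for finite action sets.

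**Distributions of trajectories.** Let $\mathbb P^\pi$ be the law of $(\mathsf M,D_T)$ under $\pi$, let $\mathbb E^\pi$ be its expectation, and put $\mathfrak R(\pi)=\mathbb E^\pi\sum_{t=1}^T r_t$. All algorithms share the prior and the environment kernels. Hence

$$
\mathbb P^\pi\text{ has density }\prod_{t=1}^T\pi(a_t\mid x_t)\text{ under a measure that does not depend on }\pi. \tag{1}
$$

**Expert labels.** A context algorithm $\mu=\mathsf{Alg}_0$ generates an offline trajectory. An expert then labels it with actions $\bar a_t\sim\mathsf{Alg}_E^t(\cdot\mid D_T,\mathsf M)$. We also write $\mathbb E^\mu$ for expectation over labeled trajectories. The *reduced expert* $p=\overline{\mathsf{Alg}}_E$ is the algorithm

$$
p(\cdot\mid x_t)=\mathbb E^\mu\big[\mathsf{Alg}_E^t(\cdot\mid D_T,\mathsf M)\,\big|\,x_t\big].
$$

Thus $\bar a_t$ has conditional law $p(\cdot\mid x_t)$ given $x_t$. Theorem 3 uses no other property of the labels.

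**Distances.** For densities $f,g$, set

$$
\mathrm D_{\rm H}^2(f,g)=\int(\sqrt f-\sqrt g)^2=2-2\int\sqrt{fg},\qquad
\mathrm D_{\rm TV}(f,g)=\frac12\int|f-g|=\mathbb E_f\Big(1-\frac gf\Big)_+.
$$

Cauchy–Schwarz, applied to $|f-g|=|\sqrt f-\sqrt g|(\sqrt f+\sqrt g)$, gives $\mathrm D_{\rm TV}\le \mathrm D_{\rm H}$.

## 3 Statistical analysis of supervised pretraining

Let $\{q_\theta\}_{\theta\in\Theta}$ be any class of algorithms, such as one induced by transformers. From $n$ i.i.d. labeled trajectories, pretraining selects

$$
\widehat\theta\in\arg\max_{\theta\in\Theta}\ \sum_{i=1}^n\sum_{t=1}^T\log q_\theta(\bar a_t^i\mid x_t^i). \tag{2}
$$

Expectations involving $\widehat\theta$ are over a fresh trajectory, with the training sample held fixed.

### 3.1 Main result

The two definitions and the assumption below are those of Lin et al. (2023).

**Definition 1 (Covering number).** A finite set $\Theta_0\subseteq\Theta$ is a $\rho$-cover if every $\theta\in\Theta$ has some $\theta_0\in\Theta_0$ with $e^{-\rho}q_\theta\le q_{\theta_0}\le e^\rho q_\theta$ at all contexts and actions. The smallest size of a $\rho$-cover is $\mathcal N(\rho)$.

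**Definition 2 (Distribution ratio).** For an algorithm $\pi$, let

$$
\mathcal R_{\pi,\mu}=\mathbb E^\pi\Big[\prod_{t=1}^T\frac{\pi(a_t\mid x_t)}{\mu(a_t\mid x_t)}\Big].
$$

**Assumption 1 (Approximate realizability).** For some $\theta^*\in\Theta$ and $\varepsilon>0$,

$$
\log\mathbb E^\mu\Big[\frac{p(\bar a_t\mid x_t)}{q_{\theta^*}(\bar a_t\mid x_t)}\Big]\le\varepsilon\qquad\text{for every }t\in[T].
$$

Write $H_t(\theta)=\mathrm D_{\rm H}\big(q_\theta(\cdot\mid x_t),p(\cdot\mid x_t)\big)$ for the imitation error at round $t$.

**Theorem 3 (Imitation error and reward gap).** *Suppose Assumption 1 holds and $\widehat\theta$ satisfies (2). Fix $\rho>0$ and $\delta\in(0,1)$, and set*

$$
\mathcal R=\mathcal R_{p,\mu},\qquad \Delta=2\varepsilon+2\rho+\frac{3\log(\mathcal N(\rho)/\delta)}{n}.
$$

*With probability at least $1-\delta$,*

$$
\mathbb E^p\Big[\sum_{t=1}^TH_t(\widehat\theta)\Big]\le T\sqrt{\mathcal R\Delta}. \tag{3}
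$$

*If $|r_t|\le1$ almost surely, then on the same event*

$$
\big|\mathfrak R(q_{\widehat\theta})-\mathfrak R(p)\big|\le 2T^2\sqrt{\mathcal R\Delta}. \tag{4}
$$

Appendix B.1 gives the proof.

To recover Theorem 6 of Lin et al. (2023), take $\rho=(nT)^{-2}$ and $\mathcal N=\mathcal N(\rho)$. When $\mathcal NT/\delta\ge2$, we have $2\rho\le 2/n\le3\log(\mathcal NT/\delta)/n$, so

$$
\sqrt\Delta\le\sqrt6\,\bigg(\sqrt{\frac{\log(\mathcal NT/\delta)}{n}}+\sqrt\varepsilon\bigg).
$$

Then (3) and (4) are their two inequalities, with universal constant $c=2\sqrt6$.

The condition $\mathcal NT/\delta\ge2$ excludes only the case $\mathcal N=T=1$, $\delta>1/2$, in which the original inequality can fail. As in their proof, the expectation in (3) is under the reduced expert. Appendix A explains both points.

### 3.2 Implications and special cases

**Dependence on the horizon.** Replacing the last step of the proof by a longer argument saves a factor of $\sqrt T$.

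**Proposition 4.** *If $|r_t|\le 1$ almost surely, then on the event constructed in the proof of Theorem 3,*

$$
\big|\mathfrak R(q_{\widehat\theta})-\mathfrak R(p)\big|\le 6\,T^{3/2}\sqrt{\mathcal R\Delta}.
$$

*No bound $cT^\alpha\sqrt{\mathcal R\Delta}$ with universal constants $c$ and $\alpha<3/2$ holds in general.*

The proof is in Appendix B.2.

**Algorithm Distillation.** Here $\bar a_t=a_t$, so $p=\mu$ and $\mathcal R=1$.

**Decision-Pretrained Transformer.** Here $\bar a_t$ is the optimal action $a_t^*$. The reduced expert samples from the posterior of $a_t^*$ given $x_t$, so it is Thompson sampling, $\pi_{\rm TS}$ (Lee et al., 2023).

**Approximate DPT.** Suppose the labels are computed from $D_T$ alone, and let $P_t^*(\cdot\mid D_T)$ be the posterior of $a_t^*$ given $D_T$. We recover Proposition 7 of Lin et al. (2023) as follows.

**Proposition 5.** *In the setting of Theorem 3, suppose that $|r_t|\le1$ almost surely and*

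$$
\mathbb E^\mu\,\mathrm{KL}\big(\mathsf{Alg}_E^t(\cdot\mid D_T)\,\big\|\,P_t^*(\cdot\mid D_T)\big)\le\varepsilon_{\rm approx}\qquad\text{for every }t\in[T].
$$

*With probability at least $1-\delta$,*

$$
\big|\mathfrak R(q_{\widehat\theta})-\mathfrak R(\pi_{\rm TS})\big|\le 2T^2\sqrt{\mathcal R_{\pi_{\rm TS},\mu}}\,\big(\sqrt\Delta+\sqrt{\varepsilon_{\rm approx}}\big).
$$

The proof is in Appendix B.3.

## 4 Conclusions

The supervised pretraining guarantee follows from a bound on the mean of the $3T$-th root of a likelihood ratio. AM–GM supplies that bound using only the marginal law of each context–label pair. This explains why the theorem holds even for experts who see the environment and the future.

## References

- A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1991.
- D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
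- A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.
- P. D. Grünwald and N. A. Mehta. Fast rates for general unbounded loss functions: From ERM to generalized Bayes. *Journal of Machine Learning Research*, 21, 2020.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
- T. Jiang, H. Zhang, Y. Li, and S. Cai. Square-root error amplification in proper autoregressive learning. arXiv:2611.40738, 2026.
- Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields*, 71, 1986.
- B. J. K. Kleijn and A. W. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. *Annals of Statistics*, 34, 2006.
- M. Laskin et al. In-context reinforcement learning with algorithm distillation. arXiv:2210.14215, 2022.
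- J. N. Lee et al. Supervised pretraining can learn in-context reinforcement learning. arXiv:2306.14892, 2023.
- E. Lenglart. Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré B*, 13, 1977.
- L. Lin, Y. Bai, and S. Mei. Transformers as decision makers: Provable in-context reinforcement learning via supervised pretraining. arXiv:2310.08566, 2023.
- I. Mironov. Rényi differential privacy. *IEEE Computer Security Foundations Symposium*, 2017.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465, 2025.
- S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- A. Run and Z. Ding. In-context reinforcement learning under non-stationarity: A survey. arXiv:2607.11906, 2026.
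- C. Shi, K. Yang, J. Yang, and C. Shen. Transformers as game players: Provable in-context game-playing capabilities of pre-trained models. arXiv:2410.09701, 2024.
- W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23, 1995.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.

## Appendix A. Limitation and discussion

**Scope.** We reprove the statistical theorem. The transformer constructions of Lin et al. (2023), which supply realizability for particular algorithms, are separate results that we neither use nor reprove.

**Comparison with the original proof.** The main saving is in the first two rows below. The other rows shorten standard steps.

| Task | Lin et al. (2023) | Appendix B.1 |
|---|---|---|
| Dependent labels | A deviation bound for each round and cover point, then a union bound over rounds | AM–GM in (6) |
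| Misspecification | A second family of deviation bounds, for $\theta^*$ | The same AM–GM |
| Passing from the cover to $\widehat\theta$ | An $\ell_1$ covering lemma and a perturbation bound of order $\sqrt\rho$ | A pointwise comparison costing $\rho$, so $\rho=1/n$ suffices |
| Distribution shift | A change of measure for each round, and monotonicity of $\chi^2$ in the horizon | One change of measure |
| Reward gap | Hybrid algorithms and a conditional total variation identity | The scalar inequality $(1-\prod\ell_t)_+\le\sum(1-\ell_t)_+$ |

**The rollout law in (3).** The original Hellinger bound is printed with $\mathsf{Alg}_E$ as the rollout algorithm, whereas its proof uses $\overline{\mathsf{Alg}}_E=p$. The two agree when the expert depends only on $x_t$. In general the bar is needed.

To see this, take $T$ even, one state, two actions, and a uniform hidden bit $b$. Let $r_T=\mathbf 1\{a_T=b\}$ and let all earlier rewards be zero. The expert always outputs $b$, and $\mu$ is uniform. Then $p$ is uniform and $\mathcal R=1$.

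Let the class consist of $p$ and one other algorithm. The latter plays action $0$ with probability $0.9$ after round $T/2$ if the first $T/2$ actions coincide, and is uniform otherwise. It maximizes (2) with probability at least $1-n2^{1-T/2}$, and its total Hellinger error along the unreduced expert's trajectories is of order $T$. Yet for $n=T$, $\delta=1/2$ and $\varepsilon=1/T$, the bound is $O(\sqrt{T\log T})$.

**The case $\mathcal NT/\delta<2$.** Take $n=T=1$, let $p=\mu$ be uniform on two actions, and let the class consist of the Bernoulli laws with means $0.4$, $0.5$ and $0.6$. Then $\mathcal N(1)=1$, and the maximizer is never $p$. The imitation error is a positive constant, while $\sqrt{\log(1/\delta)}+\sqrt\varepsilon\to0$ as $\delta\uparrow1$ and $\varepsilon\downarrow0$. The original form must therefore exclude this case. Theorem 3 itself needs no exclusion.

## Appendix B. Proofs in Section 3

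### B.1 Proof of Theorem 3

We may assume that $\mathcal N=\mathcal N(\rho)$ and $\mathcal R$ are finite. Define the offline error

$$
\mathrm{err}(\theta)=\frac1T\sum_{t=1}^T\mathbb E^\mu H_t(\theta)^2.
$$

We first show that, with probability at least $1-\delta$,

$$
\mathrm{err}(\widehat\theta)\le\Delta. \tag{5}
$$

**Proof of Eq. (5).** Since $\mathrm{err}\le2$, we may assume $\varepsilon\le1$, and then $e^\varepsilon\le1+2\varepsilon$. On a labeled trajectory, set

$$
u_t(\theta)=\sqrt{\frac{q_\theta(\bar a_t\mid x_t)}{p(\bar a_t\mid x_t)}},\qquad v_t=\frac{p(\bar a_t\mid x_t)}{q_{\theta^*}(\bar a_t\mid x_t)}.
$$

By the conditional law of $\bar a_t$ and Assumption 1, the denominators are almost surely positive, and

$$
\mathbb E^\mu u_t(\theta)=1-\tfrac12\mathbb E^\mu H_t(\theta)^2,\qquad \mathbb E^\mu v_t\le1+2\varepsilon.
$$

AM–GM for the $3T$ numbers $u_t(\theta),u_t(\theta),v_t$, $t\in[T]$, gives

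$$
Z(\theta):=\bigg(\prod_{t=1}^T\frac{q_\theta(\bar a_t\mid x_t)}{q_{\theta^*}(\bar a_t\mid x_t)}\bigg)^{\frac1{3T}}\le\frac1{3T}\sum_{t=1}^T\big(2u_t(\theta)+v_t\big). \tag{6}
$$

Taking expectations,

$$
\mathbb E^\mu Z(\theta)\le1+\frac{2\varepsilon-\mathrm{err}(\theta)}3\le e^{(2\varepsilon-\mathrm{err}(\theta))/3}.
$$

Let $Z^i(\theta)$ be the value of $Z(\theta)$ on the $i$-th training trajectory, and fix a $\rho$-cover $\Theta_0$ of size $\mathcal N$. By independence, Markov's inequality and a union bound, with probability at least $1-\delta$,

$$
\prod_{i=1}^nZ^i(\theta)\le\frac{\mathcal N}{\delta}\,e^{n(2\varepsilon-\mathrm{err}(\theta))/3}\qquad\text{for all }\theta\in\Theta_0.
$$

Let $\theta_0\in\Theta_0$ cover $\widehat\theta$. By Definition 1 and (2),

$$
\prod_{i=1}^nZ^i(\theta_0)\ge e^{-n\rho/3}\prod_{i=1}^nZ^i(\widehat\theta)\ge e^{-n\rho/3}.
$$

Comparing the last two displays gives $\mathrm{err}(\theta_0)\le\Delta-\rho$.

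Finally, $u_t(\widehat\theta)\ge e^{-\rho/2}u_t(\theta_0)$ and $\mathbb E^\mu u_t(\theta_0)\le1$, so $\mathbb E^\mu u_t(\widehat\theta)\ge\mathbb E^\mu u_t(\theta_0)-\rho/2$. Averaging over $t$ yields $\mathrm{err}(\widehat\theta)\le\mathrm{err}(\theta_0)+\rho\le\Delta$.

**Proof of Eq. (3).** Write $H_t=H_t(\widehat\theta)$ and $w=\prod_tp(a_t\mid x_t)/\mu(a_t\mid x_t)$. Since $\mathbb E^pw=\mathcal R<\infty$, the denominators are positive $\mathbb P^p$-almost surely. By (1), $w=d\mathbb P^p/d\mathbb P^\mu$, and so $\mathbb E^\mu w^2=\mathcal R$. Cauchy–Schwarz and (5) give

$$
\mathbb E^p\sum_tH_t=\mathbb E^\mu\sum_twH_t\le\Big(T\,\mathbb E^\mu w^2\Big)^{1/2}\Big(\mathbb E^\mu\sum_tH_t^2\Big)^{1/2}\le T\sqrt{\mathcal R\Delta}.
$$

**Proof of Eq. (4).** Write $q=q_{\widehat\theta}$ and $\ell_t=q(a_t\mid x_t)/p(a_t\mid x_t)$. Any nonnegative numbers $\ell_t$ satisfy $(1-\prod_t\ell_t)_+\le1-\prod_t\min(\ell_t,1)\le\sum_t(1-\ell_t)_+$. Also,

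$$
\mathbb E^p[(1-\ell_t)_+\mid x_t]=\mathrm D_{\rm TV}\big(p(\cdot\mid x_t),q(\cdot\mid x_t)\big)\le H_t.
$$

Using $|\sum_tr_t|\le T$, then (1), and finally (3), we obtain

$$
|\mathfrak R(q)-\mathfrak R(p)|\le2T\,\mathrm D_{\rm TV}(\mathbb P^p,\mathbb P^q)=2T\,\mathbb E^p\Big(1-\prod_t\ell_t\Big)_+\le2T\,\mathbb E^p\sum_tH_t\le2T^2\sqrt{\mathcal R\Delta}.
$$

This proves Theorem 3. ∎

### B.2 Proof of Proposition 4

**Upper bound.** Keep the notation above and work on the event (5). For $\eta>0$, define

$$
Y_t=\prod_{j\le t}\sqrt{\ell_j},\qquad U_t=(1-Y_t)_+^2,\qquad S_t=\Big(\eta+\sum_{j\le t}H_j^2\Big)^{1/2}.
$$

Then $U_0=0$, and $Y_{t-1}$ and $S_t$ are functions of $x_t$. With $y=\min(Y_{t-1},1)$, we have $U_t\le(1-y\sqrt{\ell_t})^2$. Since $\mathbb E^p[\sqrt{\ell_t}\mid x_t]=1-H_t^2/2$ and $\mathbb E^p[\ell_t\mid x_t]\le1$,

$$
\mathbb E^p[U_t\mid x_t]\le(1-y)^2+yH_t^2\le U_{t-1}+H_t^2.
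$$

Divide by $S_t\ge S_{t-1}$ and use $H_t^2=S_t^2-S_{t-1}^2\le2S_t(S_t-S_{t-1})$ to get

$$
\mathbb E^p\Big[\frac{U_t}{S_t}\,\Big|\,x_t\Big]\le\frac{U_{t-1}}{S_{t-1}}+2(S_t-S_{t-1}).
$$

Taking expectations and summing gives $\mathbb E^p[U_T/S_T]\le2\,\mathbb E^pS_T$. Because $(1-Y_T^2)_+\le2\sqrt{U_T}$, Cauchy–Schwarz yields

$$
\mathrm D_{\rm TV}(\mathbb P^p,\mathbb P^q)\le2\,\mathbb E^p\sqrt{U_T}\le2\sqrt{\mathbb E^p[U_T/S_T]\;\mathbb E^pS_T}\le2\sqrt2\,\mathbb E^pS_T.
$$

Moreover, $\mathbb E^pS_T=\mathbb E^\mu[wS_T]\le\sqrt{\mathcal R(\eta+T\Delta)}$. Let $\eta\downarrow0$ and multiply by $2T$. The upper bound follows since $4\sqrt2<6$.

**Optimality of the exponent.** Let $T=2m$ with $m$ odd, and take actions $\{0,1\}$. The state counts the ones played in the first $m$ rounds, which pay nothing. Each remaining round pays $1$ if this count exceeds $m/2$, and $0$ otherwise.

Let $p=\mu$ be uniform, and let the class contain only the algorithm that plays $1$ with probability $1/2+\gamma$ in every round. Then $\mathcal R=\mathcal N=1$, and Assumption 1 holds with $\varepsilon=-\log(1-4\gamma^2)$. The reward gap is

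$$
m\Big(\Pr\big[\mathrm{Bin}(m,\tfrac12+\gamma)>m/2\big]-\tfrac12\Big).
$$

Its derivative at $\gamma=0$ is $m^2\binom{m-1}{(m-1)/2}2^{1-m}\asymp T^{3/2}$. As $n\to\infty$ and $\rho\downarrow0$, we have $\sqrt\Delta\to\sqrt{2\varepsilon}$, and $\sqrt{2\varepsilon}\sim\sqrt8\,\gamma$ as $\gamma\downarrow0$. Hence any valid exponent satisfies $\alpha\ge3/2$. ∎

### B.3 Proof of Proposition 5

The laws $p(\cdot\mid x_t)$ and $\pi_{\rm TS}(\cdot\mid x_t)$ are the conditional expectations, given $x_t$, of $\mathsf{Alg}_E^t(\cdot\mid D_T)$ and $P_t^*(\cdot\mid D_T)$. Joint convexity of KL and the inequality $\mathrm D_{\rm H}^2\le\mathrm{KL}$ therefore give

$$
\mathbb E^\mu\,\mathrm D_{\rm H}^2\big(p(\cdot\mid x_t),\pi_{\rm TS}(\cdot\mid x_t)\big)\le\varepsilon_{\rm approx}.
$$

On the event (5), the triangle inequality in $L^2$ implies

$$
\frac1T\sum_{t=1}^T\mathbb E^\mu\,\mathrm D_{\rm H}^2\big(q_{\widehat\theta}(\cdot\mid x_t),\pi_{\rm TS}(\cdot\mid x_t)\big)\le\big(\sqrt\Delta+\sqrt{\varepsilon_{\rm approx}}\big)^2.
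$$

The derivation of (3) and (4) from (5) is valid for any algorithm in place of $p$. Applying it to $\pi_{\rm TS}$ proves the proposition. ∎
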